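# Counting the Messages: Near-Optimal Decentralized Optimization Using Nested Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

When training data is spread over a network, every vector sent across an edge has a price. The number of synchronous rounds needed for smooth, strongly convex optimization is well understood, but the total number of messages is not. In this paper we determine it up to logarithmic factors, for every network, every choice of edge costs, and every choice of local smoothness parameters.

The answer is the cost of the cheapest spanning tree, where an edge is charged by the square root of the size of the cluster behind it. Our algorithm ClusterPoll attains this cost through a square-root law for clusters of machines, similar to that of Allen-Zhu, Yuan and Sridharan for clusters of data. Our lower bound holds for randomized protocols with messages of arbitrary content. On a two-dimensional grid of $n$ machines with condition number $\kappa\ge n$, the message count falls from $\widetilde O(n\sqrt\kappa)$ to $\widetilde\Theta(\sqrt{n\kappa})$, the same as on the complete graph.

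## 1 Introduction

Large training sets are often stored on $n$ machines that form a connected graph $G=([n],E)$. Machine $i$ has access to a convex, $L_i$-smooth function $f_i$, and together the machines wish to solve

$$\min_{x\in\mathbb R^d}\Big\{F(x)\stackrel{\rm def}=\sum_{i=1}^n f_i(x)+\frac\mu2\|x\|^2\Big\}.\tag{1.1}$$

We write $L=\sum_iL_i$ and $\kappa=L/\mu$. The usual average of $n$ functions that are each $L$-smooth corresponds to $L_i=L/n$.

Optimal methods are known when communication is measured in rounds [4, 13, 19]. A round, however, may use every edge of the graph. If one pays for traffic or energy, the relevant quantity is the *total number of messages*. Reducing it is the aim of token methods [8, 11, 15] and of recent asynchronous gossip methods [16].

Two extreme cases show that the answer depends on the network. On a star, the center can contact one random machine at a time, and accelerated variance reduction needs about $n+\sqrt{n\kappa}$ messages. On a path, reaching one random machine costs about as much as reaching all of them, so sampling appears useless and one expects $n\sqrt\kappa$ messages. Most networks lie in between. Their machines form *clusters*, which are expensive to reach but cheap to explore once reached. We ask how many messages such a network needs.

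### 1.1 Known Results and Our Notion of Cluster Cost

Suppose for now that edges have unit cost, all $L_i$ are equal, and $\kappa\ge n$. Accelerated gradient descent can collect full gradients over a spanning tree. Alternatively, an accelerated stochastic method [2, 14] can reach each sampled machine along a shortest path. If $\Delta$ is the diameter of $G$, the message counts are

$$\text{full gradients: }\widetilde O\big(n\sqrt\kappa\big)\qquad\text{and}\qquad\text{sampled gradients: }\widetilde O\big(\Delta\sqrt{n\kappa}\big).\tag{1.2}$$

The bounds for accelerated gossip [13, 16, 19] are no smaller than the first of these. The token method of Hendrikx [11] pays a mixing time per sample in place of $\Delta$. The known lower bounds count rounds [4, 19] or oracle calls [14, 20]. We know of no earlier result that determines the message complexity of a general graph.

Give machine $i$ the *mass* $p_i=L_i/L$, and let $c_e>0$ be the cost of a message on edge $e$. Removing an edge $e$ from a spanning tree $T$ splits the machines into two clusters. Let $p_e$ be the mass of the lighter one. We define the *cluster cost* of the network as

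$$\mathcal C\stackrel{\rm def}=\min_{T}\ \mathrm{cost}(T),\qquad \mathrm{cost}(T)\stackrel{\rm def}=\sum_{e\in T}c_e\big(1+\sqrt{\kappa p_e}\big).\tag{1.3}$$

### 1.2 Our New Results

We show that the communication needed to solve (1.1) to relative accuracy $\varepsilon$ is

$$\widetilde\Theta\big(\mathcal C\log(1/\varepsilon)\big).\tag{1.4}$$

Here the tilde hides only powers of $\log N$, where $N=1/\min_ip_i$. If the $L_i$ are equal then $N=n$. The result has three parts.

- On any spanning tree, ClusterPoll sends $\widetilde O\big((1+\sqrt{\kappa p_e})\log(1/\varepsilon)\big)$ vectors over *each* edge $e$ in expectation (Theorem 3.1).
- Every protocol needs that many messages, up to logarithmic factors, across any cut whose lighter side has mass $p_e$. A single instance forces this on $n^2$ prescribed cuts at once (Theorem 4.1).
- These cut requirements cost at least $\mathcal C/O(\log n)$ to satisfy, and a tree that nearly attains $\mathcal C$ can be found in polynomial time (Lemma 4.2).

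In the setting of (1.2), and up to logarithmic factors, we obtain the following.

| Network | Better bound in (1.2) | This paper (tight) |
|---|---|---|
| star or complete graph | $\sqrt{n\kappa}$ | $\sqrt{n\kappa}$ |
| two-dimensional grid | $n\sqrt\kappa$ | $\sqrt{n\kappa}$ |
| worst graph of diameter $\Delta$ | $\min\{n,\Delta\sqrt n\}\sqrt\kappa$ | $\sqrt{n\Delta\kappa}$ |
| path | $n\sqrt\kappa$ | $n\sqrt\kappa$ |

Our lower bound is for high dimension and for $\varepsilon$ polynomially small in $N\kappa$. It assumes that machines access their functions through an oracle. It makes no linear-span assumption and does not restrict what a message contains.

**Techniques Behind ClusterPoll.** The general theme of exploiting clusters comes from the work of Allen-Zhu, Yuan and Sridharan [1] on clustered *data*. Their ClusterACDM uses a Haar transformation to represent a cluster of $k$ similar vectors by one auxiliary vector. That vector costs as much to process as a single example. Non-uniform sampling [3] then selects it about $\sqrt k$ times as often as an unclustered example, whereas $k$ separate examples would together be selected $k$ times as often.

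A subtree of $k$ machines has the same feature: the sum of its gradients crosses the edge above it as one vector. In ClusterPoll, that edge is likewise used only about $\sqrt k$ times as often as the edge above a single machine.

The functions in a subtree are neither quadratic nor similar, so we cannot rotate the dual space. We rely instead on correction terms, which resemble those that ClusterSVRG [1] inserts between an old snapshot and the current point. We keep one correction for every cluster scale. The correction at level $\ell$ uses $4^\ell$ samples and is renewed about once in $2^\ell$ iterations. This gives the square-root law for all clusters simultaneously.

### 1.3 To Practitioners

**Tokens vs. Gossip.** ClusterPoll can be run by a single token that carries three vectors through depth-first traversals. Thus a token with a well-chosen route is, up to logarithmic factors, as economical as any protocol.

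**Computation and Memory.** Machine $i$ computes $\widetilde O\big((1+\sqrt{L_i/\mu})\log(1/\varepsilon)\big)$ gradients in expectation. For equal $L_i$, the total is the optimal finite-sum rate up to logarithmic factors. The root stores $O(\log N)$ vectors, and other machines keep no vectors between iterations.

**What Is Required.** The network must be fixed and known. We count vectors, and do not address their bit precision or edge failures.

### 1.4 Other Related Work

Several of our ingredients are borrowed. Nested snapshots appear in the nonconvex method of Zhou, Xu and Gu [22]. Momentum toward a snapshot is the idea of Katyusha [2], and we renew snapshots by coin flips as in [12]. We remove the bias of a stored estimate as SAGA does [7]. The new point on the algorithmic side is a combination of these that is near-optimal on every edge at once.

Splitting Nesterov's chain [17] between two parties is due to Arjevani and Shamir [4]. Direct sums of chains, and flat regions that defeat randomized methods, were used by Woodworth and Srebro [20]. Cut programs and metric embeddings were used for discrete communication problems by Chattopadhyay, Radhakrishnan and Rudra [6]. Problem (1.3) is an instance of buy-at-bulk network design, which Awerbuch and Azar [5] approximated using tree embeddings.

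Even [8] and Powell and Lyu [18] study a token whose sampling process is given, and obtain bounds in terms of hitting times. We optimize over all routes and all protocols.

**Roadmap.** Section 2 sets up the model. Section 3 presents ClusterPoll, Section 4 states the lower bound, and Section 5 computes the table above. The proofs are in Appendices A, B and C.

## 2 Preliminaries

Throughout, $n\ge2$, every $L_i>0$, and $\kappa\ge1$. The graph, the costs, the $L_i$ and $\mu$ are known to all machines. We denote the minimizer of $F$ by $x^*$ and put $F^*=F(x^*)$.

### 2.1 Protocols

A protocol runs in rounds and may use shared randomness. In each round, machine $i$ computes freely, queries an oracle $x\mapsto(f_i(x),\nabla f_i(x))$, and then may send messages to its neighbors. Messages arrive at the end of the round. A message on $e$ costs $c_e$, while rounds and silence are free. At the end a designated machine outputs $\widehat x$.

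**Definition 2.1.** *A protocol is $\varepsilon$-accurate if, on every instance, $F(\widehat x)-F^*\le\varepsilon\,(F(0)-F^*)$ with probability at least $2/3$.*

In our upper bound, a message is one vector in $\mathbb R^d$ with an $O(\log N)$-bit header. In our lower bound, a message is arbitrary.

### 2.2 Nested Clusters

A *cut* is a set $S$ with $\emptyset\ne S\ne[n]$. We write $\partial S$ for the edges leaving it, $p(S)=\sum_{i\in S}p_i$, and $p_S=\min\{p(S),1-p(S)\}$.

We root every tree at a centroid, that is, a node whose removal leaves components of mass at most $1/2$. The *cluster* of an edge $e$ is the set of nodes below it. These clusters form a hierarchy, and the cluster of $e$ has mass $p_e$.

Good hierarchies come from the following theorem. The tree in [9] is built from a random hierarchical clustering and has extra vertices, which [10] removes at a constant-factor loss.

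**Theorem 2.2** ([9, 10]). *Given a metric $\mathrm{dist}$ on $[n]$, one can sample in polynomial time a tree $H$ on $[n]$, with edge lengths, such that for all $i,j$ we have $\mathrm{dist}_H(i,j)\ge\mathrm{dist}(i,j)$ and $\mathbb E\,\mathrm{dist}_H(i,j)\le O(\log n)\,\mathrm{dist}(i,j)$.*

The edges of $H$ need not belong to $G$. A classical fact on concave flows [21] repairs this. We prove it in Appendix C.

**Lemma 2.3.** *Let $\psi$ be concave and nondecreasing on $[0,\infty)$, with $\psi(0)=0$. Suppose that paths $P_h$ in $G$, carrying amounts $a_h$, together deliver $p_i$ units of flow from every node $i$ to a common sink. Then one can find in polynomial time a spanning tree $T$ of $G$ with*
$$\sum_{e\in T}c_e\psi(p_e)\le\sum_h c(P_h)\,\psi(a_h),$$
*where $c(P_h)$ is the total cost of the edges of $P_h$.*

### 2.3 Convex Optimization

Let $f=\sum_if_i$, which is $L$-smooth. Define

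$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad V(x,y)=\sum_{i=1}^n\frac{\|\nabla f_i(x)-\nabla f_i(y)\|^2}{p_i}.$$

A convex $L_i$-smooth function satisfies $\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L_i\big(f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\big)$ [17, Theorem 2.1.5]. Together with $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$, this gives

$$V(x,y)\le2L\,D(x,y),\qquad V(x,x')\le2V(x,y)+2V(x',y).\tag{2.1}$$

## 3 ClusterPoll Algorithm

Fix a spanning tree $T$. Its root runs the algorithm.

### 3.1 Previous Solutions

In the setting of (1.2), consider an edge above $k$ machines. Accelerated gradient descent uses it about $\sqrt\kappa$ times, which is wasteful for small $k$. Sampling one machine at a time uses it about $k\sqrt{\kappa/n}$ times, which is wasteful for large $k$. Our target $\sqrt{k\kappa/n}$ agrees with the first count at $k=n$ and with the second at $k=1$, and is smaller than both in between.

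### 3.2 Our New Algorithm

Our basic operation is a *poll*. It draws nodes $i_1,\dots,i_{4^\ell}$ independently from the distribution $p$ and returns

$$\mathrm{Poll}(x,x',\ell)=\frac1{4^\ell}\sum_{j=1}^{4^\ell}\frac{\nabla f_{i_j}(x)-\nabla f_{i_j}(x')}{p_{i_j}}.$$

Every poll uses fresh randomness. Its mean is $\nabla f(x)-\nabla f(x')$, and its mean squared error is at most $4^{-\ell}V(x,x')$.

To run a poll, each node splits its quota of samples at random between itself and its children's clusters, in proportion to mass. The points $x,x'$ travel only to clusters with a positive quota, and partial sums travel back. Therefore

$$\text{a level-}\ell\text{ poll uses edge }e\text{ with probability at most }\min\{1,4^\ell p_e\},\tag{3.1}$$

and in that case it sends three messages over $e$. An exact gradient $\nabla f(x)$ takes two messages on every edge of $T$.

We use levels $\ell=0,\dots,J$, where $J=\lceil\log_4\min\{\kappa,N\}\rceil$, and the parameters

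$$q_\ell=2^{-\ell},\quad \sigma=\sum_{\ell=0}^Jq_\ell,\quad \rho=\frac1{10\sqrt{\kappa(J+1)}},\quad \tau_\ell=\frac{q_\ell-\rho}\sigma,\quad\theta=\frac{(J+1)\rho}\sigma,\quad\gamma=\frac1{48L\theta}.$$

The root keeps snapshots $\widetilde x_0,\dots,\widetilde x_J$ and the exact gradient $\nabla f(\widetilde x_J)$. For each $\ell\ge1$ it also keeps a correction $\zeta_\ell$ that estimates $\nabla f(\widetilde x_{\ell-1})-\nabla f(\widetilde x_\ell)$.

**Algorithm 1** ClusterPoll

Set $z$, every $\widetilde x_\ell$ and every $\zeta_\ell$ to $0$, and compute $\nabla f(0)$. Repeat the following $K=\lceil\rho^{-1}\ln(12(J+1)/\varepsilon)\rceil$ times.

1. Set $y\leftarrow\theta z+\sum_{\ell=0}^J\tau_\ell\widetilde x_\ell$.
2. For each $\ell\ge1$ independently, set $\widehat\zeta_\ell\leftarrow\zeta_\ell+q_\ell^{-1}\big(\mathrm{Poll}(\widetilde x_{\ell-1},\widetilde x_\ell,\ell)-\zeta_\ell\big)$ with probability $q_\ell$. Otherwise set $\widehat\zeta_\ell\leftarrow\zeta_\ell$.
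3. Set $g\leftarrow\mathrm{Poll}(y,\widetilde x_0,0)+\sum_{\ell=1}^J\widehat\zeta_\ell+\nabla f(\widetilde x_J)$.
4. Set $z^+\leftarrow(z-\gamma g)/(1+\gamma\mu)$ and $x^+\leftarrow y+\theta(z^+-z)$. Then set $z\leftarrow z^+$.
5. For each $\ell\ge0$ independently, *renew* $\widetilde x_\ell\leftarrow x^+$ with probability $q_\ell$.
6. For each $\ell\ge1$, if $\widetilde x_{\ell-1}$ or $\widetilde x_\ell$ was renewed, set $\zeta_\ell\leftarrow\mathrm{Poll}(\widetilde x_{\ell-1},\widetilde x_\ell,\ell)$. If $\widetilde x_J$ was renewed, compute $\nabla f(\widetilde x_J)$.

Finally, broadcast $\widehat x=\widetilde x_0$.

The following guarantee is proved in Appendix A.

**Theorem 3.1.** *For every $\varepsilon\in(0,1/2)$, ClusterPoll is $\varepsilon$-accurate. The expected number of messages on each edge $e\in T$ is*
$$O\Big(\big(1+\sqrt{\kappa p_e}\big)\sqrt{\log N}\,\log(N/\varepsilon)\Big).$$
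*The expected number of oracle queries at machine $i$ obeys the same bound with $p_i$ in place of $p_e$. In particular, on the best tree the expected cost is $O\big(\mathcal C\sqrt{\log N}\log(N/\varepsilon)\big)$.*

**High-Level Intuition.** Fix an edge $e$. Small polls are frequent, but they seldom reach its cluster. Large polls nearly always reach it, but they are rare, and all their samples inside the cluster share the same three messages. The traffic is dominated by the level with $4^\ell\approx1/p_e$, which is active in a $\sqrt{p_e}$ fraction of the iterations.

It remains to see why such outdated information still allows acceleration. A stored $\zeta_\ell$ would repeat the same error for many iterations. Step 2 turns this error into mean-zero noise, and multiplies its variance by $2^\ell$. Because the poll has $4^\ell$ samples, a variance of order $2^{-\ell}$ remains. A momentum weight $\tau_\ell\approx2^{-\ell}$ pays for it. That weight is affordable because the snapshot is renewed with the same probability.

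## 4 Lower Bound

We first bound the traffic across many cuts at the same time. The proof is in Appendix B.

**Theorem 4.1.** *Let $\mathcal S$ be a family of at most $n^2$ cuts, let $\varepsilon\le(2N\kappa)^{-32}$, and let $Q$ be any positive integer. There is a dimension $d$ with the following property. For every $\varepsilon$-accurate protocol in dimension $d$ that makes at most $Q$ oracle queries, there is an instance on which, with probability at least $1/2$, every $S\in\mathcal S$ is crossed by at least*
$$\frac1{24}\Big(\sqrt{\kappa p_S}+\frac1{\ln(3N)}\Big)\ln\frac1\varepsilon$$
*messages.*

The budget $Q$ affects only the dimension. Some such limit is necessary, since otherwise a machine could learn its whole function and send it as one message.

Now put $\varphi(t)=1+\sqrt{\kappa t}$ for $t>0$, and $\varphi(0)=0$. The cheapest way to supply every cut with traffic $\varphi(p_S)$ is

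$$\mathrm{LP}\stackrel{\rm def}=\min\Big\{\sum_{e\in E}c_e\lambda_e\ :\ \lambda\ge0,\ \ \sum_{e\in\partial S}\lambda_e\ge\varphi(p_S)\text{ for every cut }S\Big\}.\tag{4.1}$$

The next two statements are proved in Appendix C.

**Lemma 4.2.** *We have $\mathrm{LP}\le\mathcal C\le O(\log n)\,\mathrm{LP}$. A spanning tree of expected cost $O(\log n)\,\mathrm{LP}$ can be sampled in polynomial time.*

**Theorem 4.3.** *Let $\varepsilon\le(2N\kappa)^{-32}$ and let $Q$ be any positive integer. There is a dimension in which every $\varepsilon$-accurate protocol with at most $Q$ queries has, on some instance, expected cost*
$$\Omega\Big(\frac{\mathcal C\log(1/\varepsilon)}{\log n\,\log N}\Big).$$
*The factor $\log N$ can be dropped if $\kappa\ge N$. The factor $\log n$ can be dropped if $G$ is a tree.*

Theorems 3.1 and 4.3 together give (1.4). When $G$ is a tree and $\kappa\ge N$, Theorems 3.1 and 4.1 agree on every individual edge up to a factor $O(\sqrt{\log N})$. We do not know whether this last factor is necessary.

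**High-Level Intuition.** The two sides of a cut $S$ can hold alternate terms of a chain with condition number about $\kappa p_S$. Progress along the chain then requires messages across the cut. Chains for different cuts can be placed on disjoint blocks of coordinates. This does not increase any $L_i$, so each machine can take part in all of the chains at full strength.

## 5 Examples

With unit costs and equal $L_i$, we have $\mathcal C=n-1+\Lambda\sqrt\kappa$, where $\Lambda=\min_T\sum_{e\in T}\sqrt{p_e}$.

**Star and path.** Since $p_e\ge1/n$, every graph has $\Lambda\ge(n-1)/\sqrt n$. Equality holds if $G$ contains a spanning star. On a path, a constant fraction of the edges have $p_e\ge1/4$, so $\Lambda=\Theta(n)$.

**Diameter $\Delta$.** In a breadth-first tree, $\sum_ep_e$ is at most the average depth, and hence at most $\Delta$. Cauchy–Schwarz gives $\Lambda\le\sqrt{n\Delta}$. For tightness, join at least two paths of length $k=\Delta/2$ at a common endpoint. Then $\Lambda=\frac{n-1}k\sum_{j\le k}\sqrt{j/n}=\Omega(\sqrt{n\Delta})$.

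**Grid.** Let $G$ be the $2^k\times2^k$ grid, and cluster it into dyadic squares. Send the mass of each square from its lower-left corner to that of its parent. At depth $j$ there are $4^j$ squares, each of mass $4^{-j}$, and each uses a path of length at most $2\cdot2^{k-j}$. Lemma 2.3 with $\psi(t)=\sqrt t$ gives

$$\Lambda\le\sum_{j=1}^k4^j\cdot2^{k-j+1}\cdot2^{-j}=\sqrt n\log_2n .$$

# Appendix

## A Convergence Analysis for ClusterPoll

We first record some properties of the parameters. We have $1\le\sigma<2$. Also $2^J\le2\sqrt\kappa$, so $\rho\le q_J/2$. It follows that

$$\theta+\sum_\ell\tau_\ell=1,\qquad\tau_\ell\ge\frac{q_\ell}4,\qquad\theta\le\frac12,\qquad\gamma\mu\ge\frac1{48\kappa(J+1)\rho}\ge2\rho.\tag{A.1}$$

The *state* consists of $z$, the snapshots and the corrections at the start of an iteration. Expectations are over the whole run unless we say otherwise.

### A.1 Variance of the Estimator

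**Lemma A.1.** *In every iteration, $\mathbb E[g\mid\text{state}]=\nabla f(y)$ and*
$$\mathbb E\|g-\nabla f(y)\|^2\le12L\sum_{\ell=0}^Jq_\ell\,\mathbb E\,D(\widetilde x_\ell,y).$$

*Proof.* For $\ell\ge1$, write $\delta_\ell=\nabla f(\widetilde x_{\ell-1})-\nabla f(\widetilde x_\ell)$ and $V_\ell=V(\widetilde x_{\ell-1},\widetilde x_\ell)$. Let
$$\xi_\ell=\|\zeta_\ell-\delta_\ell\|^2-q_\ell^2V_\ell .$$

We claim that $\mathbb E\xi_\ell\le0$ at the start of every iteration. Initially $\xi_\ell=0$. Let $U$ be the event that neither $\widetilde x_{\ell-1}$ nor $\widetilde x_\ell$ is renewed in the current iteration. This event is independent of the state, and on it $\xi_\ell$ does not change. Outside $U$, Step 6 runs a fresh poll, so the new value $\xi^+_\ell$ has nonpositive expectation given everything before that poll. Hence $\mathbb E\xi_\ell^+\le\Pr[U]\,\mathbb E\xi_\ell$, and the claim follows by induction.

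Given the state, $\widehat\zeta_\ell$ has mean $\delta_\ell$, so the means in Step 3 telescope to $\nabla f(y)$. The conditional variance of $\widehat\zeta_\ell$ is at most
$$\mathbb E\big[\|\widehat\zeta_\ell-\zeta_\ell\|^2\mid\text{state}\big]\le q_\ell^{-1}\big(q_\ell^2V_\ell+\|\zeta_\ell-\delta_\ell\|^2\big).$$

The summands in Step 3 are conditionally independent. Using the claim and then the second inequality of (2.1), we get
$$\mathbb E\|g-\nabla f(y)\|^2\le\mathbb E\Big[V(\widetilde x_0,y)+2\sum_{\ell=1}^Jq_\ell V_\ell\Big]\le6\sum_{\ell=0}^Jq_\ell\,\mathbb E\,V(\widetilde x_\ell,y).$$
Indeed, $V(\widetilde x_\ell,y)$ receives weight at most $4q_\ell$ from level $\ell$, and at most $4q_{\ell+1}=2q_\ell$ from level $\ell+1$. The first inequality of (2.1) finishes the proof. □

### A.2 One Iteration

Define the potential
$$\Phi=\frac1\sigma\sum_{\ell=0}^J\big(F(\widetilde x_\ell)-F^*\big)+\frac{\theta(1+\gamma\mu)}{2\gamma}\|z-x^*\|^2,$$
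and let $\Phi^+$ be its value after the iteration.

**Lemma A.2.** $\mathbb E\Phi^+\le(1-\rho)\,\mathbb E\Phi$.

*Proof.* Let $r(x)=\frac\mu2\|x\|^2$ and $\nu=g-\nabla f(y)$. Note that $x^+=\theta z^++\sum_\ell\tau_\ell\widetilde x_\ell$ is a convex combination. By smoothness of $f$ and convexity of $r$,

$$F(x^+)\le\sum_\ell\tau_\ell\big(F(\widetilde x_\ell)-D(\widetilde x_\ell,y)\big)+\theta\big(f(y)+\langle\nabla f(y),z^+-y\rangle+r(z^+)\big)+\frac{L\theta^2}2\|z^+-z\|^2.$$

By convexity of $f$ and Young's inequality,

$$f(y)+\langle\nabla f(y),z^+-y\rangle\le f(x^*)+\langle g,z^+-x^*\rangle-\langle\nu,z-x^*\rangle+\gamma\|\nu\|^2+\frac{\|z^+-z\|^2}{4\gamma}.$$

The point $z^+$ minimizes the function $u\mapsto\langle g,u\rangle+r(u)+\frac1{2\gamma}\|u-z\|^2$, which is $(\mu+1/\gamma)$-strongly convex. Therefore

$$\langle g,z^+-x^*\rangle+r(z^+)\le r(x^*)+\frac{\|z-x^*\|^2-(1+\gamma\mu)\|z^+-x^*\|^2-\|z^+-z\|^2}{2\gamma}.$$

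Combine these three inequalities and take expectations. The error terms disappear for the following reasons.

- The coefficient of $\|z^+-z\|^2$ is $L\theta^2/2-\theta/(4\gamma)<0$.
- The term $\langle\nu,z-x^*\rangle$ has mean zero.
- By Lemma A.1, $\theta\gamma\,\mathbb E\|\nu\|^2\le\sum_\ell\frac{q_\ell}4\mathbb ED(\widetilde x_\ell,y)$. By (A.1), the terms $-\tau_\ell D(\widetilde x_\ell,y)$ cancel this.

We are left with

$$\mathbb E\Big[F(x^+)-F^*+\frac{\theta(1+\gamma\mu)}{2\gamma}\|z^+-x^*\|^2\Big]\le\mathbb E\Big[\sum_\ell\tau_\ell\big(F(\widetilde x_\ell)-F^*\big)+\frac\theta{2\gamma}\|z-x^*\|^2\Big].$$

Averaged over the coins of Step 5, the first term of $\Phi^+$ equals
$$F(x^+)-F^*+\frac1\sigma\sum_\ell(1-q_\ell)\big(F(\widetilde x_\ell)-F^*\big).$$
The lemma follows because $\tau_\ell+(1-q_\ell)/\sigma=(1-\rho)/\sigma$, and because $(1-\rho)(1+\gamma\mu)\ge1$ by (A.1). □

### A.3 Proof of Theorem 3.1

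*Accuracy.* Let $\Gamma=F(0)-F^*$, so that $\|x^*\|^2\le2\Gamma/\mu$. By (A.1), the initial potential is at most
$$\Big(J+1+\frac\theta{\gamma\mu}+\theta\Big)\Gamma\le2(J+1)\Gamma .$$
Since $F(\widetilde x_0)-F^*\le2\Phi$, Lemma A.2 gives
$$\mathbb E[F(\widehat x)-F^*]\le4(J+1)e^{-\rho K}\Gamma\le\varepsilon\Gamma/3 .$$
By Markov's inequality, the protocol is $\varepsilon$-accurate.

*Messages.* An iteration runs one poll at level $0$. At each level $\ell\ge1$, it runs at most $q_\ell+(q_{\ell-1}+q_\ell)=4q_\ell$ polls in expectation. Splitting the sum at $2^\ell=p_e^{-1/2}$ gives
$$\sum_{\ell\ge0}2^{-\ell}\min\{1,4^\ell p_e\}\le4\sqrt{p_e}.$$
By (3.1), the polls send at most $48\sqrt{p_e}$ messages over $e$ per iteration in expectation.

An exact gradient is computed with probability $2^{-J}\le\kappa^{-1/2}+N^{-1/2}\le\kappa^{-1/2}+\sqrt{p_e}$. Including the initialization and the broadcast, edge $e$ carries at most
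$$3+K\big(50\sqrt{p_e}+2\kappa^{-1/2}\big)$$
messages in expectation. Substituting $K=O\big(\sqrt{\kappa\log N}\log(N/\varepsilon)\big)$ gives the stated bound.

*Queries.* Machine $i$ is sampled by a level-$\ell$ poll with probability at most $\min\{1,4^\ell p_i\}$, and it then makes two queries. The same computation applies. □

## B Proof of Theorem 4.1

### B.1 The Hard Instance

The space $\mathbb R^d$ has one block $\mathbb R^{d_0}$ for each $S\in\mathcal S$. We choose $d_0$ last. Each $f_i$ is a sum of one function per block, so it suffices to make each of these functions convex and $L_i$-smooth.

Fix $S$. Define $a$, $\omega>0$, $m$ and $R$ by
$$a=\frac{\kappa p_S}2,\qquad2\cosh\omega=2+\frac1a,\qquad m=\Big\lfloor\frac{\ln(1/\varepsilon)}{4\omega}\Big\rfloor,\qquad R=4\sqrt m .$$
We have $\frac1{2N}\le a\le\frac\kappa4$. The inequalities $2\cosh\omega\ge2+\omega^2$ and $\cosh\omega\le e^\omega\le2\cosh\omega$ give
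$$\frac1\kappa\le\ln\Big(1+\frac2\kappa\Big)\le\omega\le\min\Big\{\sqrt{\frac2{\kappa p_S}},\ \ln(3N)\Big\}.$$
Our assumption on $\varepsilon$ therefore implies $\ln(1/\varepsilon)/(4\omega)\ge4$. It follows that

$$m\le\frac\kappa4\ln\frac1\varepsilon,\qquad m-1\ge\frac{\ln(1/\varepsilon)}{8\omega}\ge\frac1{24}\Big(\sqrt{\kappa p_S}+\frac1{\ln(3N)}\Big)\ln\frac1\varepsilon.\tag{B.1}$$

Draw distinct *labels* $s_1,\dots,s_m\in[d_0]$ uniformly at random, independently of the other blocks. For $x\in\mathbb R^{d_0}$, write $u_0=1$ and $u_j=x_{s_j}$. For a small $\eta>0$, let *constraint $j$* be
$$|u_j-u_{j-1}|\le\eta\qquad(j=1,\dots,m).$$
Let $K_{\rm odd}$ be the set of points of norm at most $R$ that satisfy all odd constraints. Define $K_{\rm even}$ likewise. In this block, machine $i$ holds

$$\frac{p_S}{p(S)}\cdot\frac{L_i}2\,\mathrm{dist}^2(x,K_{\rm odd})\quad\text{if }i\in S,\qquad\frac{p_S}{1-p(S)}\cdot\frac{L_i}2\,\mathrm{dist}^2(x,K_{\rm even})\quad\text{if }i\notin S.$$

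Half the squared distance to a closed convex set is convex and $1$-smooth, so these functions are admissible. Their values and gradients at $x$ are determined by $x$ and its projection onto the set. The part of $F$ in this block is
$$F_S(x)=\frac\mu2\|x\|^2+\mu a\big(\mathrm{dist}^2(x,K_{\rm odd})+\mathrm{dist}^2(x,K_{\rm even})\big).$$

Put $\beta=\varepsilon^{1/4}/(8N)$.

**Lemma B.1.** *There is an $\eta>0$, independent of $d_0$ and of the labels, such that the minimizer $x_S^*$ of $F_S$ satisfies $\|x_S^*\|^2\le m$ and $(x^*_S)_{s_m}\ge2\beta$.*

*Proof.* The indicator vector of the labels satisfies every constraint and has norm $\sqrt m$. Suppose $\|x\|\le2\sqrt m$. The projection of $x$ onto the odd (or even) constraints alone lies within $3\sqrt m$ of that vector, so it has norm at most $R$. The norm restriction is therefore irrelevant for such $x$. Constraints of equal parity involve disjoint coordinates, so for $\|x\|\le2\sqrt m$,

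$$\frac{F_S(x)}\mu=\frac12\|x\|^2+a\big(|u_1-1|-\eta\big)_+^2+\frac a2\sum_{j=2}^m\big(|u_j-u_{j-1}|-\eta\big)_+^2.\tag{B.2}$$

The minimizer of the right side vanishes off the labels. For $\eta=0$, put $u_{m+1}=u_m$. The optimality conditions are then
$$(1+3a)u_1=2a+au_2,\qquad u_{j-1}+u_{j+1}=(2+1/a)\,u_j\quad(2\le j\le m).$$
Their solution is $u_j=A\cosh\big(\omega(m+\frac12-j)\big)$ for some $A>0$. It is positive and decreasing in $j$.

The first condition now gives $1>u_1\ge\frac{2a}{1+3a}\ge\frac1{2N}$. Hence $\sum_{j=1}^mu_j^2<m$ and
$$u_m\ge e^{-\omega m}u_1\ge\frac{\varepsilon^{1/4}}{2N}=4\beta .$$

By strong convexity, the minimizer of the right side of (B.2) is continuous in $\eta$. So for small $\eta>0$ it has both stated properties. It then lies in the interior of the ball where (B.2) holds, and so it minimizes the convex function $F_S$. □

### B.2 One Label per Message

**Lemma B.2.** *Fix $S\in\mathcal S$, and let $\widehat x_S$ be the corresponding block of the output. Consider the event that at most $m-2$ messages cross $S$ and $\|\widehat x_S-x_S^*\|<\beta$. Its probability tends to $0$ as $d_0\to\infty$, uniformly over protocols with at most $Q$ queries.*

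*Proof.* Condition on the randomness of the protocol and on the labels of all other blocks. The two *sides* are $S$, which owns the odd constraints, and its complement, which owns the even ones. Divide time into *phases*: phase $k$ ends with the $k$-th round in which some message crosses the cut.

Define an *ideal run* as follows. During phase $k\le m-1$, the oracles in this block retain only the norm restriction and the constraints numbered at most $k$. In the ideal run, the entire history before phase $k$ is determined by $s_1,\dots,s_{k-1}$.

Consider one side during phase $k$. Let $k'\in\{k-1,k\}$ be the number of its last retained constraint, with $k'=0$ if it has none. The side hears nothing from the other side until the phase ends. Its queries in the phase are therefore an initial segment of those it would make if the other side stayed silent forever.

List the first $Q$ of these queries. The list is determined by $s_1,\dots,s_{k'}$, and so are the projections of its points onto the retained set. The omitted constraints of this side have numbers at least $k'+2$, so they involve only $s_{k'+1},\dots,s_m$.

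Each projection has norm at most $R$, so at most $4R^2/\eta^2$ of its coordinates exceed $\eta/2$ in absolute value. Given $s_1,\dots,s_{k'}$, each later label is uniform over at least $d_0-m$ coordinates. Thus the projection satisfies all omitted constraints, except with probability at most
$$\frac{4mR^2}{\eta^2(d_0-m)}.$$
When it satisfies them, it is also the projection onto the full set, and the ideal answer is the true answer.

There are at most $2mQ$ listed queries over both sides and all phases. By a union bound and induction over the queries, the real and ideal runs agree through phase $m-1$ with probability $1-o(1)$.

If at most $m-2$ messages cross the cut, the output is produced within these phases. An output of the ideal run in these phases is determined by $s_1,\dots,s_{m-1}$. There are two cases.

- If $\|\widehat x_S\|>R$, then $\|\widehat x_S-x^*_S\|\ge3\sqrt m>\beta$ by Lemma B.1.
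- Otherwise, at most $R^2/\beta^2$ coordinates of $\widehat x_S$ exceed $\beta$. With probability $1-o(1)$, the coordinate $s_m$ is not among them. Then $\|\widehat x_S-x_S^*\|\ge\beta$ by Lemma B.1. □

### B.3 Putting It Together

By Lemma B.1 and (B.1), $\|x^*\|^2\le\frac14n^2\kappa\ln(1/\varepsilon)$. Since $F$ is $2L$-smooth, $F(0)-F^*\le L\|x^*\|^2$. By strong convexity, an output of relative accuracy $\varepsilon$ satisfies
$$\|\widehat x-x^*\|^2\le2\kappa\varepsilon\|x^*\|^2\le\tfrac12N^2\kappa^2\varepsilon\ln(1/\varepsilon)\le N^2\kappa^2\varepsilon^{3/4}<\beta^2.$$
Here we used $n\le N$, $\ln(1/\varepsilon)\le2\varepsilon^{-1/4}$ and $\varepsilon^{1/4}\le(2N\kappa)^{-8}$.

Choose $d_0$ so large that the events of Lemma B.2, over all $S\in\mathcal S$, have total probability at most $1/6$. The protocol reaches relative accuracy $\varepsilon$ with probability at least $2/3$. So with probability at least $1/2$, over the labels and the protocol's randomness, every $S\in\mathcal S$ is crossed by at least $m-1$ messages, where $m$ is the chain length of its block. The same holds for some fixed choice of labels, and (B.1) completes the proof. □

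**Remark B.3.** The proximal map of a squared distance is also determined by the projection. Theorems 4.1 and 4.3 therefore hold even if the machines have proximal oracles.

## C From Cuts to Trees

*Proof of Lemma 2.3.* Let $t_e$ be the absolute value of the net flow on edge $e$. The function $\psi$ is nondecreasing and subadditive, so
$$\sum_ec_e\psi(t_e)\le\sum_hc(P_h)\psi(a_h).$$

Suppose that the edges with $t_e>0$ contain a cycle. Push flow around it, restricting the amount to the closed interval on which no edge changes direction. If this interval is bounded, the cost is concave on it, so one endpoint is no more expensive than the current flow. If it is a half-line, its endpoint reduces every flow on the cycle. In both cases an edge leaves the support and the cost does not increase.

After at most $|E|$ such steps, the support is a forest. Every node other than the sink has positive supply, so every component contains the sink. The forest is thus a spanning tree. Each $t_e$ is now the mass of one side of $e$, so $t_e\ge p_e$. □

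*Proof of Lemma 4.2.* Note that $\varphi$ is concave, nondecreasing and subadditive.

For the first inequality, take a spanning tree $T$. Put $\lambda_e=\varphi(p_e)$ on $T$ and $\lambda_e=0$ elsewhere. Given a cut, let $S$ be the side that does not contain the root. The clusters of the tree edges in $\partial S$ cover $S$, so
$$\sum_{e\in\partial S}\lambda_e\ge\varphi(p(S))\ge\varphi(p_S).$$
Hence $\lambda$ is feasible and $\mathrm{LP}\le\mathcal C$.

For the second inequality, let $\lambda$ be optimal in (4.1). Sample $H$ from Theorem 2.2 for the shortest-path metric of $G$. Each edge $h$ of $H$ has a length $\mathrm{len}(h)$ and defines a cut $S_h$. By feasibility of $\lambda$,
$$\sum_{h\in H}\mathrm{len}(h)\,\varphi(p_{S_h})\le\sum_{h\in H}\mathrm{len}(h)\sum_{e\in\partial S_h}\lambda_e=\sum_{e=\{i,j\}\in E}\lambda_e\,\mathrm{dist}_H(i,j).$$
The right side has expectation $O(\log n)\,\mathrm{LP}$.

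Route all masses to the centroid of $H$, so that edge $h$ carries $p_{S_h}$ units. Replace each $h$ by a shortest path in $G$, whose cost is at most $\mathrm{len}(h)$. Lemma 2.3 with $\psi=\varphi$ returns a spanning tree whose cost is at most the left side above. The construction does not use $\lambda$, and it runs in polynomial time. □

*Proof of Theorem 4.3.* The dual of (4.1) maximizes $\sum_S\alpha_S\varphi(p_S)$ over $\alpha\ge0$, subject to $\sum_{S:\,e\in\partial S}\alpha_S\le c_e$ for every edge $e$. A basic optimal solution has at most $|E|\le n^2$ nonzero entries. Apply Theorem 4.1 with $\mathcal S$ equal to its support.

Let $M_e$ be the number of messages on $e$. With probability at least $1/2$,
$$\sum_ec_eM_e\ \ge\ \sum_{S\in\mathcal S}\alpha_S\sum_{e\in\partial S}M_e\ \ge\ \frac{\ln(1/\varepsilon)}{24\ln(3N)}\sum_{S\in\mathcal S}\alpha_S\varphi(p_S)\ =\ \frac{\mathrm{LP}\cdot\ln(1/\varepsilon)}{24\ln(3N)}.$$
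Lemma 4.2 gives the general bound.

If $\kappa\ge N$, then $\sqrt{\kappa p_S}\ge\varphi(p_S)/2$, so $24\ln(3N)$ can be replaced by $48$. If $G$ is a tree, each edge is the boundary of a cut. This forces $\lambda_e\ge\varphi(p_e)$ for every $e$, and hence $\mathrm{LP}=\mathcal C$. □
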